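\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\title{A short time-change proof of the Brownian limit for truncated normal variance-mean L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A normal variance-mean (NVM) L\'evy process is a Brownian motion with drift, run on the clock of an independent subordinator. Discarding the subordinator jumps of size at most $\eps$ leaves a residual process. Godsill, Kontoyiannis and Tapia Costa proved that the standardised residual converges weakly to Brownian motion in the uniform topology, provided $M_\eps^{(2)}/(M_\eps^{(1)})^2\to0$, where $M_\eps^{(n)}$ is the $n$th moment of the subordinator's L\'evy measure on $(0,\eps]$. We give a short proof of this theorem, under the same hypothesis, from Brownian scaling, Chebyshev's inequality and the continuity of Brownian paths. It needs no characteristic function, central limit theorem, tightness criterion or embedding theorem. The same representation of the residual gives a necessary and sufficient condition for convergence. Under the moment condition, it also gives mean-square uniform convergence, on bounded intervals, for the standardised residual of a linear stochastic differential equation with constant coefficients.
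\end{abstract}

\section{Introduction}

Heavy tails, skewness and sudden changes are often modelled by running a Brownian motion on a random clock. The resulting normal variance-mean (NVM) processes include the normal-Gamma, normal tempered stable and generalised hyperbolic families, which appear in models of asset prices and of moving targets. Because they are Gaussian once the clock is given, they are convenient noise terms in state space models such as
\begin{equation}
d\bs{\xi}(t)=\bs{A}\bs{\xi}(t)\,dt+\bs{h}\,dX(t),
\label{eq:sde}
\end{equation}
where $\bs A$ is a fixed $P\times P$ matrix, $\bs h\in\R^P$, and $X$ is an NVM process. A simulation can retain only finitely many jumps of the clock, and the question is whether the remainder may be replaced by a Brownian motion.

Asmussen and Rosi\'nski~\cite{AR} settled this question for a L\'evy process truncated according to the size of its own jumps, and Cohen and Rosi\'nski~\cite{CR} treated general truncations in several dimensions. Godsill, Kontoyiannis and Tapia Costa~\cite{GKT} considered NVM processes truncated according to the jumps of the clock. Their main result~\cite[Theorem~1]{GKT} is a Brownian limit under the moment condition~\eqref{eq:condition} below. They prove it by expanding the characteristic exponent of the residual at time one, and then applying a functional limit theorem for processes with independent increments~\cite[Theorem~V.19]{Pollard}.

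That result can also be reached through other general theorems. One may check a Lindeberg-type condition, as in~\cite{CR}, and pass from marginals to paths by Skorokhod's theorem for L\'evy processes~\cite[Theorem~15.17]{Kallenberg}. Or one may compute a fourth moment and invoke a coupling theorem. The couplings of Fournier~\cite{Fournier} and of Fomichov, Gonz\'alez C\'azares and Ivanovs~\cite{FGI} rest on Rio's Wasserstein bound in the central limit theorem, while Dia~\cite{Dia} uses Skorokhod embedding. These methods cover much more than NVM processes, and the couplings supply rates. Each of them, however, relies on a substantial theorem to produce the Brownian motion.

For an NVM process, the limiting Brownian motion is already present in the definition. After rescaling, the standardised residual is
\[
Y_\eps(t)=a_\eps W(\tau_\eps(t))+b_\eps(\tau_\eps(t)-t),\qquad a_\eps\to1,\quad b_\eps\to0,
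\]
for a single Brownian motion $W$ and a non-decreasing clock $\tau_\eps$ with mean $t$. The ratio in the moment condition is exactly the variance of $\tau_\eps(1)$. When it vanishes, the clock approaches the identity, and so $Y_\eps$ approaches $W$.

The ingredients of this argument are not new. The closest earlier idea that we know is that of Wiktorsson~\cite{Wiktorsson} and Rubenthaler and Wiktorsson~\cite{RW}, whose simulation schemes for subordinated processes replace the small jumps of the clock by their mean. Comparing $W\circ\tau$ with $W$ by path continuity is the classical random change of time argument~\cite[Section~14]{Billingsley}, familiar as the last step in the embedding proof of Donsker's theorem. The use of monotonicity to pass from pointwise to uniform convergence is as in the Glivenko--Cantelli theorem.

The purpose of this paper is to show that these elementary steps prove the whole of~\cite[Theorem~1]{GKT}. This is done in Section~\ref{sec:main}. Theorems~\ref{thm:converse} and~\ref{thm:sde}, on the converse and on stochastic integrals with deterministic kernels, are further consequences and play no part in that proof.

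\section{Background: Subordination and truncation}

\subsection{NVM processes}

Let $Z=(Z(t))_{t\ge0}$ be a subordinator without drift. Its L\'evy measure $Q_Z$ satisfies $\int_{(0,\infty)}(1\wedge z)\,Q_Z(dz)<\infty$. Given an independent standard Brownian motion $B$ and constants $\mu_W\in\R$, $\sigma_W>0$, the associated NVM process is
\[
X(t)=\mu_WZ(t)+\sigma_WB(Z(t)).
\]
A deterministic linear drift may be added, but it disappears on centring.

\subsection{The residual process}

Let $(V_i,Z_i)$ list the times and sizes of the jumps of $Z$. The small jumps form the subordinator
\[
Z_\eps(t)=\sum_{i:\,Z_i\le\eps}Z_i\,\mathbf 1(V_i\le t),
\]
whose L\'evy measure is the restriction of $Q_Z$ to $(0,\eps]$. The \emph{residual} is the NVM process
\begin{equation}
X_\eps(t)=\mu_WZ_\eps(t)+\sigma_WB(Z_\eps(t)).
\label{eq:residual}
\end{equation}
Its L\'evy measure is $\int_{(0,\eps]}\mathcal N(dx;\mu_Wz,\sigma_W^2z)\,Q_Z(dz)$, so it is the process of~\cite[Theorem~1]{GKT}. It has the same law as the tail of the shot-noise series,
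\[
\sum_{i:\,Z_i\le\eps}\big(\mu_WZ_i+\sigma_W\sqrt{Z_i}\,U_i\big)\mathbf 1(V_i\le t),
\]
where the $U_i$ are iid $\mathcal N(0,1)$ and independent of $Z$. Indeed, given $Z$, both are Gaussian processes with mean $\mu_WZ_\eps(t)$ and covariance $\sigma_W^2Z_\eps(s\wedge t)$.

\section{Convergence to Brownian motion}\label{sec:main}

\subsection{Preliminaries}

For $n=1,2$, write
\[
M_\eps^{(n)}=\int_{(0,\eps]}z^n\,Q_Z(dz).
\]
We take $M_\eps^{(1)}>0$ for all $\eps>0$, since otherwise the residual is eventually zero and cannot be standardised. Note that $M_\eps^{(2)}\le\eps M_\eps^{(1)}$, and that $M_\eps^{(1)}\to0$ as $\eps\to0$ by dominated convergence.

The variable $Z_\eps(t)$ has mean $tM_\eps^{(1)}$ and variance $tM_\eps^{(2)}$. Conditioning on $Z$ in~\eqref{eq:residual} therefore gives
\[
\E X_\eps(t)=t\mu_WM_\eps^{(1)},\qquad \Var X_\eps(t)=t\sigma_\eps^2,\qquad
\sigma_\eps^2:=\sigma_W^2M_\eps^{(1)}+\mu_W^2M_\eps^{(2)}.
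\]
Since $\sigma_W^2M_\eps^{(1)}\le\sigma_\eps^2\le(\sigma_W^2+\eps\mu_W^2)M_\eps^{(1)}$, we have, with no further assumption,
\begin{equation}
a_\eps:=\frac{\sigma_W\sqrt{M_\eps^{(1)}}}{\sigma_\eps}\to1,\qquad a_\eps\le1,\qquad
b_\eps:=\frac{\mu_WM_\eps^{(1)}}{\sigma_\eps}\to0.
\label{eq:ab}
\end{equation}

Let $\|x\|_T=\sup_{0\le t\le T}|x(t)|$. As in~\cite{Pollard}, weak convergence in $D[0,1]$ with the uniform topology means convergence of expectations for all bounded functionals that are $\|\cdot\|_1$-continuous and measurable for the $\sigma$-field generated by the coordinates.

\subsection{The Brownian limit}

The first assertion below is~\cite[Theorem~1]{GKT}.

\begin{theorem}\label{thm:main}
Let $Y_\eps(t)=(X_\eps(t)-\E X_\eps(t))/\sigma_\eps$. If
\begin{equation}
r_\eps:=\frac{M_\eps^{(2)}}{\big(M_\eps^{(1)}\big)^2}\to0\qquad\text{as }\eps\to0,
\label{eq:condition}
\end{equation}
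then $Y_\eps$ converges weakly to a standard Brownian motion in $D[0,1]$ with the uniform topology. Moreover, the $Y_\eps$ can be realised together with one standard Brownian motion $W$ so that $\|Y_\eps-W\|_T\to0$ in probability for every $T>0$.
\end{theorem}

\begin{proof}
Let $W$ be a standard Brownian motion independent of $Z$, and put $\tau_\eps=Z_\eps/M_\eps^{(1)}$. By scaling, $s\mapsto\sqrt{M_\eps^{(1)}}\,W(s/M_\eps^{(1)})$ is also a standard Brownian motion independent of $Z$. Using it as $B$ in~\eqref{eq:residual} leaves the law of $Y_\eps$ unchanged and gives
\begin{equation}
Y_\eps(t)=a_\eps W(\tau_\eps(t))+b_\eps(\tau_\eps(t)-t).
\label{eq:key}
\end{equation}
Hence, with $\Delta_\eps=\sup_{t\le T}|\tau_\eps(t)-t|$ and $D_\eps=\|W\circ\tau_\eps-W\|_T$,
\begin{equation}
\|Y_\eps-W\|_T\le D_\eps+|b_\eps|\Delta_\eps+(1-a_\eps)\|W\|_T.
\label{eq:bound}
\end{equation}

The variable $\tau_\eps(t)$ has mean $t$ and variance $tr_\eps$. So, by Chebyshev's inequality,
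\begin{equation}
\tau_\eps(t)\to t\quad\text{in probability, for each }t\ge0.
\label{eq:clock}
\end{equation}
Since $\tau_\eps$ is non-decreasing, for every $n\ge1$,
\[
\Delta_\eps\le\frac Tn+\max_{0\le k\le n}\Big|\tau_\eps\Big(\frac{kT}{n}\Big)-\frac{kT}{n}\Big|,
\]
and therefore $\Delta_\eps\to0$ in probability.

Let $\omega$ be the modulus of continuity of $W$ on $[0,T+1]$. For $\eta>0$ and $0<\delta\le1$,
\[
\Prob(D_\eps>\eta)\le\Prob(\Delta_\eps>\delta)+\Prob(\omega(\delta)>\eta).
\]
Letting $\eps\to0$ and then $\delta\to0$ shows that $D_\eps\to0$ in probability, because $W$ has continuous paths. By~\eqref{eq:ab} and~\eqref{eq:bound}, $\|Y_\eps-W\|_T\to0$ in probability. Thus $F(Y_\eps)\to F(W)$ in probability for every bounded, continuous, measurable functional $F$ on $D[0,1]$, and so $\E F(Y_\eps)\to\E F(W)$.
\end{proof}

The proof is unchanged if jumps of size exactly $\eps$ are left out of the residual.

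\subsection{The converse}

Condition~\eqref{eq:condition} was used only to obtain~\eqref{eq:clock}. The next result shows that nothing is lost in this reduction to the clock. Its condition (iii) is a Lindeberg-type criterion of the kind found in~\cite{AR,CR}. Its last assertion gives the non-convergence result~\cite[Theorem~2]{GKT} without the third-moment hypothesis made there.

\begin{theorem}\label{thm:converse}
The following are equivalent as $\eps\to0$:
\begin{enumerate}
\item[(i)] $Y_\eps$ converges weakly to a standard Brownian motion in $D[0,1]$ with the uniform topology;
\item[(ii)] $Y_\eps(1)$ converges in distribution to $\mathcal N(0,1)$;
\item[(iii)] $\ell_\eps:=\int_{(0,\eps]}\phi\big(z/M_\eps^{(1)}\big)\,Q_Z(dz)\to0$, where $\phi(x)=x\wedge x^2$.
\end{enumerate}
When they hold, $\liminf_{\eps\to0}r_\eps=0$.
\end{theorem}

\begin{proof}
Work with the realisation~\eqref{eq:key}, and let $g(x)=e^{-x}-1+x$. The formula for the Laplace transform of a subordinator gives, for $\lambda>0$,
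\begin{equation}
\log\E e^{-\lambda\tau_\eps(t)}=-\lambda t+t\int_{(0,\eps]}g\big(\lambda z/M_\eps^{(1)}\big)\,Q_Z(dz).
\label{eq:laplace}
\end{equation}
The ratio $g(\lambda x)/\phi(x)$ is positive and continuous on $(0,\infty)$, with limits $\lambda^2/2$ at zero and $\lambda$ at infinity. So, for any fixed $\lambda$, the integral in~\eqref{eq:laplace} tends to zero if and only if $\ell_\eps$ does.

Assume (iii). Taking $\lambda=1,2$ shows that $\E(e^{-\tau_\eps(t)}-e^{-t})^2\to0$. This gives~\eqref{eq:clock}, and hence (i). Clearly (i) implies (ii).

Assume (ii). Since $\E|b_\eps(\tau_\eps(1)-1)|\le2|b_\eps|\to0$ and $a_\eps\to1$, the variable $W(\tau_\eps(1))$ converges in distribution to $\mathcal N(0,1)$. Conditioning on $Z$,
\[
\E e^{-\tau_\eps(1)}=\E e^{i\sqrt2\,W(\tau_\eps(1))}\to e^{-1},
\]
and (iii) follows from~\eqref{eq:laplace} with $\lambda=t=1$.

For the last assertion, fix $c\in(0,1)$ and put $\eps'=\min\{\eps,cM_\eps^{(1)}\}$. As $\phi(x)\ge cx$ for $x\ge c$, integrating over $(\eps',\eps]$ gives $\ell_\eps\ge c\,(1-M_{\eps'}^{(1)}/M_\eps^{(1)})$. Hence $M_{\eps'}^{(1)}/M_\eps^{(1)}\to1$, and
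\[
r_{\eps'}\le\frac{\eps'}{M_{\eps'}^{(1)}}\le c\,\frac{M_\eps^{(1)}}{M_{\eps'}^{(1)}}\to c.
\]
Since $\eps'\to0$ and $c$ was arbitrary, $\liminf_{\eps\to0}r_\eps=0$.
\end{proof}

\section{Examples}

We briefly recover the conclusions of~\cite[Section~6]{GKT} on convergence. Suppose that $Q_Z$ has a density $q$. If $zq(z)\to\infty$ as $z\to0$, then $M_\eps^{(1)}/\eps\to\infty$, so that $r_\eps\le\eps/M_\eps^{(1)}\to0$ and Theorem~\ref{thm:main} applies.

For the \emph{normal tempered stable} process, $q(z)=Az^{-1-\kappa}e^{-\beta z}$ with $A>0$, $\beta\ge0$ and $\kappa\in(0,1)$, so $zq(z)\to\infty$.

For the \emph{generalised hyperbolic} process with $\delta>0$,
\[
zq(z)=e^{-\gamma^2z/2}\left[\max(0,\lambda)+\frac{2}{\pi^2}\int_0^\infty\frac{e^{-zy^2/(2\delta^2)}}{y|H_{|\lambda|}(y)|^2}\,dy\right].
\]
The Hankel function satisfies $y|H_{|\lambda|}(y)|^2\to2/\pi$ as $y\to\infty$, so $zq(z)\to\infty$ by monotone convergence.

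For the \emph{normal-Gamma} process, $q(z)=\nu z^{-1}e^{-\gamma^2z/2}$ with $\nu,\gamma>0$. Here $M_\eps^{(1)}\sim\nu\eps$ and $M_\eps^{(2)}\sim\nu\eps^2/2$, so $r_\eps\to1/(2\nu)$. By Theorem~\ref{thm:converse}, $Y_\eps(1)$ does not converge in distribution to $\mathcal N(0,1)$.

\section{Residuals of linear SDEs}

After centring and division by $\sigma_\eps$, the contribution of the small jumps to the solution of~\eqref{eq:sde} is $\int_0^te^{\bs A(t-u)}\bs h\,dY_\eps(u)$. Its Gaussian approximation is obtained in~\cite[Lemma~3 and Theorem~5]{GKT} by way of Fournier's coupling. The realisation~\eqref{eq:key} can be used instead. For vectors, $|\cdot|$ denotes the $\ell^1$ norm.

\begin{theorem}\label{thm:sde}
Assume~\eqref{eq:condition}, realise $Y_\eps$ as in~\eqref{eq:key}, and fix $T>0$. Then, as $\eps\to0$:
\begin{enumerate}
\item[(a)] $\E\|Y_\eps-W\|_T^2\to0$.
\item[(b)] Let $\bs f_t(u)\in\R^P$ be deterministic, with $\bs f_t(u)$ and $\partial_u\bs f_t(u)$ jointly continuous on $\{0\le u\le t\le T\}$; for example, $\bs f_t(u)=e^{\bs A(t-u)}\bs h$. Then
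\[
\E\sup_{t\le T}\left|\int_0^t\bs f_t(u)\,dY_\eps(u)-\int_0^t\bs f_t(u)\,dW(u)\right|^2\to0.
\]
\item[(c)] For fixed $t\le T$ and deterministic $\bs f\in L^2([0,t];\R^P)$, the integral $\int_0^t\bs f\,dY_\eps$ converges in mean square to $\int_0^t\bs f\,dW$, whose law is $\mathcal N\big(0,\int_0^t\bs f\bs f^{\top}du\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $S_\eps=T+\tau_\eps(T)$. Then $\E S_\eps^2=4T^2+Tr_\eps$ is bounded as $\eps\to0$, and we have $\Delta_\eps\le S_\eps$ and $D_\eps\le2\|W\|_{S_\eps}$. By independence and scaling,
\[
\E D_\eps^4\le16\,\E S_\eps^2\;\E\|W\|_1^4,
\]
where the last factor is finite by the reflection principle. So $D_\eps$ is bounded in $L^4$ and tends to zero in probability, and hence in $L^2$. The other two terms in~\eqref{eq:bound} tend to zero in $L^2$ by~\eqref{eq:ab}.

(b) For $L=Y_\eps$ and for $L=W$, integration by parts gives
\[
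\int_0^t\bs f_t(u)\,dL(u)=\bs f_t(t)L(t)-\int_0^t\partial_u\bs f_t(u)L(u)\,du,
\]
and we use the c\`adl\`ag version on the right. The supremum in (b) is then at most $K^2\|Y_\eps-W\|_T^2$, where $K=\max|\bs f|+T\max|\partial_u\bs f|$. Now apply (a).

(c) It suffices to treat a scalar $f$. Both $Y_\eps$ and $W$ are centred L\'evy processes with variance $t$ at time $t$, so integration against either is an isometry from $L^2[0,t]$ to $L^2(\Prob)$. For a step function $f_0$, the claim follows from (a). Therefore,
\[
\limsup_{\eps\to0}\Big\|\int_0^tf\,dY_\eps-\int_0^tf\,dW\Big\|_{L^2(\Prob)}\le2\|f-f_0\|_{L^2[0,t]},
\]
and the right-hand side can be made arbitrarily small.
\end{proof}

The uniform statement in~\cite[Theorem~5]{GKT} is phrased for all square-integrable previsible kernels, which is a larger class than that in (b). We do not treat random kernels. Even for bounded deterministic kernels, some regularity is needed, as the following example shows.

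Take $T=1$ and $t_k=\frac12+\frac1{2k}$ for $k\ge1$. Let $f_{t_k}(u)=2\sin(2\pi ku)\mathbf 1(u\le\frac12)$, and let $f_t=0$ for all other $t$. The $f_{t_k}$ are orthonormal, so their integrals against a Brownian motion are iid $\mathcal N(0,1)$ and form an a.s.\ unbounded sequence. For a normal tempered stable process with $\kappa<1/2$, condition~\eqref{eq:condition} holds and $\int_{(0,\eps]}\sqrt z\,Q_Z(dz)<\infty$. Thus $Y_\eps$ has finite variation on $[0,1]$, and the integrals of the $f_{t_k}$ against $Y_\eps$ are bounded by twice that variation. The supremum in (b) is then a.s.\ infinite under every coupling.

\section{Conclusions}

The moment condition of Godsill, Kontoyiannis and Tapia Costa says that the variance of the normalised residual clock tends to zero. Read in this way, their functional limit theorem follows from Chebyshev's inequality, the monotonicity of the clock and the continuity of Brownian paths. The identity~\eqref{eq:key} also provides an explicit coupling, which under the same condition suffices for linear SDEs with constant coefficients. The method depends on the process being a subordinated Brownian motion, and we have not used it to study rates of convergence.

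\end{document}
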